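# A Short Proof of Content-Style Identifiability under Differential Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Timilsina, Nguyen, Shrestha and Fu (2026) proved that content and style can be recovered from unpaired domains, up to invertible maps, when the two factors move the data in orthogonal directions. Their argument imports content identifiability from earlier work, and then treats style through rank comparisons and subspace projections. We give a self-contained proof of the whole theorem in three short steps. One set and its complement show that the learned content ignores style. A count of connected components shows that the content map is invertible. One matrix identity shows that the learned style ignores content. That identity also yields the known robustness bound and shows that orthogonality is necessary. Finally, we point out a degeneracy in the customary domain variability assumption, and verify that our proof does not rely on it.

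## 1. Introduction

In a content-style model, each observation is generated from two latent blocks. The *content* has the same distribution in all domains, and the *style* does not. In photographs and sketches of animals, for instance, pose may serve as content and texture as style. To translate between domains one holds the first block fixed and replaces the second, so one needs to know that a learned model separates them correctly.

### 1.1. Existing Approaches and Challenges

For unpaired domains, Kong et al. (2022) identified content through a *domain variability* condition. Shrestha and Fu (2025) adapted their argument and identified style under statistical independence of the two blocks. Timilsina et al. (2026, Theorem 3.4) replaced statistical independence by orthogonality of the content and style Jacobians, which they call *content-style differential independence* (CSDI).

The only proof of this last theorem known to us is spread over these papers. Its content part cites Shrestha and Fu, who follow the four-step argument of Kong et al. Its style part compares ranks, proves that the true and learned style tangent spaces coincide, and projects the chain rule onto that space. *How much of this is needed?*

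### 1.2. Contributions

*(i) A Short, Complete Proof.* We prove both parts of the theorem, including global invertibility, without citing any identifiability result. Beyond calculus and elementary topology, the proof uses only invariance of domain. Even that is needed only for the claim made without CSDI.

*(ii) The Role of the Assumptions.* The proof gives an exact formula for the dependence of the learned style on the true content. It also shows how much domain variability is used. This matters because that assumption, read literally, cannot be satisfied. Our argument remains valid in a broader setting in which all the hypotheses can be met.

## 2. Background

### 2.1. Multi-Domain Content-Style Model

We use the model of Timilsina et al. (2026). A sample from domain $n\in[N]$ is

$$x^{(n)}=g(c,s^{(n)}),\qquad c\in\mathcal C,\quad s^{(n)}\in\mathcal S^{(n)}. \tag{1}$$

The sets $\mathcal C\subseteq\mathbb R^{d_C}$ and $\mathcal S^{(n)}\subseteq\mathbb R^{d_S}$ are open and simply connected; we use only that they are open and connected. The union $\mathcal S=\bigcup_n\mathcal S^{(n)}$ may be disconnected. The generator $g:\mathcal C\times\mathcal S\to\mathcal X\subseteq\mathbb R^d$ is a differentiable bijection.

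Write $\mathbb P_n$ for the law of $(c,s^{(n)})$. Its content marginal does not depend on $n$, and the two blocks may be dependent. We call a set of the form $\mathcal B\times\mathcal S$, with $\mathcal B\subseteq\mathcal C$, a *cylinder*.

### 2.2. Content-Style Identifiability

A learned model consists of random vectors $\hat c,\hat s^{(1)},\dots,\hat s^{(N)}$ and a differentiable bijection $\hat g:\hat{\mathcal C}\times\hat{\mathcal S}\to\mathcal X$, where $\hat{\mathcal C}\subseteq\mathbb R^{d_C}$ and $\hat{\mathcal S}\subseteq\mathbb R^{d_S}$ are open. The bijection

$$h=(h_C,h_S):=\hat g^{-1}\circ g:\ \mathcal C\times\mathcal S\to\hat{\mathcal C}\times\hat{\mathcal S}$$

sends true codes to learned codes, and is taken to be differentiable. Content is *identified* if $h_C$ is an invertible function of $c$ alone. Style is identified if $h_S$ is an invertible function of $s$ alone.

These are the conventions of Timilsina et al. Their Appendix A fixes the latent dimensions. Their Appendix B takes $\hat g$ to be a bijection on this product and differentiates both components of $h$. We do not require $h^{-1}$ to be differentiable.

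## 3. Main Result

### 3.1. Differentially Independent Content and Style

At a point $(c,s)$, write $G_c=J_cg$ and $G_s=J_sg$. Write $\hat G_c$ and $\hat G_s$ for the two Jacobian blocks of $\hat g$ at $h(c,s)$.

**Assumption 3.1 (CSDI).** $G_s^\top G_c=0$ on $\mathcal C\times\mathcal S$.

**Learning Objective.** The criterion of Timilsina et al. asks for a learned model such that

$$x^{(n)}\overset{d}{=}\hat g(\hat c,\hat s^{(n)})\quad\text{for all } n, \tag{2a}$$

$$\hat G_s^\top\hat G_c=0\quad\text{everywhere}. \tag{2b}$$

The same random vector $\hat c$ is used in every domain.

### 3.2. Identifiability Result

**Assumption 3.2 (Domain Variability).** If a measurable set $\mathcal A\subseteq\mathcal C\times\mathcal S$ is not a cylinder and $\mathbb P_n[\mathcal A]>0$ for all $n$, then $\mathbb P_i[\mathcal A]\ne\mathbb P_j[\mathcal A]$ for some $i,j$.

**Theorem 3.3 (Timilsina et al., 2026, Theorem 3.4).** *Under (1) and Assumption 3.2, every solution of (2) has the following properties.*

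*(a) $h_C(c,s)=\gamma(c)$ for a bijection $\gamma:\mathcal C\to\hat{\mathcal C}$.*

*(b) If Assumption 3.1 also holds and $\operatorname{rank}G_s=d_S$ everywhere, then $h_S(c,s)=\delta(s)$ for a bijection $\delta:\mathcal S\to\hat{\mathcal S}$.*

Appendix A contains the full proof. It departs from the earlier route in three places.

**Content Invariance.** As in Kong et al. (2022), we consider the preimage of a ball under $h_C$. We apply Assumption 3.2 directly to this set or to its complement. One of the two has positive probability, so no density or support condition is needed. The chain of equivalent statements and the decomposition of the preimage also disappear.

**Invertibility.** Each point in a fiber of $\gamma$ contributes its own open copy of $\mathcal S$ to a partition of $\hat{\mathcal S}$. But $\hat{\mathcal S}$ has no more components than $\mathcal S$, so there is room for only one copy.

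**Style.** Multiplying the chain rule by $G_s^\top$ gives

$$\big[\,G_s^\top G_c\;\;\; G_s^\top G_s\,\big]=(G_s^\top\hat G_s)\,\big[\,J_ch_S\;\;\; J_sh_S\,\big]. \tag{3}$$

The right block makes the square factor invertible, and the left block then gives $J_ch_S=0$. The idea of combining the chain rule with the two orthogonality conditions is due to Timilsina et al. Identity (3) replaces their rank comparison, equality of ranges and projection argument.

### 3.3. Impact of Inexact Orthogonality

Identity (3) holds without CSDI, and can be solved for $J_ch_S$.

**Corollary 3.4.** *Assume (1), Assumption 3.2 and $\operatorname{rank}G_s=d_S$ everywhere. For every solution of (2), the matrix $J_sh_S$ is invertible and*

$$J_ch_S=J_sh_S\,(G_s^\top G_s)^{-1}G_s^\top G_c. \tag{4}$$

*Thus style is identified if and only if CSDI holds. If the smallest principal angle between the ranges of $G_c$ and $G_s$ is at least $\pi/2-\xi$, with $\xi\in[0,\pi/2]$, then*

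$$\|J_ch_S\|_2\le\frac{\sin\xi}{\sigma_{\min}(\hat G_s)}\,\|G_c\|_2. \tag{5}$$

See Appendix B for the proof. Inequality (5) is the robustness bound of Timilsina et al. (2026, Theorem 3.6).

### 3.4. Scope of Domain Variability

Assumption 3.2 is stated above as it appears in the literature. In that form it fails whenever $d_S\ge1$. Indeed, delete from $\mathcal C\times\mathcal S$ one point that is an atom of no $\mathbb P_n$. The remaining set is not a cylinder, yet has probability one in every domain.

Theorem 3.3 is therefore formally true for a vacuous reason. The next result shows that our proof does not draw on this defect. Say that *weak variability* holds if every Borel set with the same positive probability in all domains equals a cylinder up to a Lebesgue-null set.

**Proposition 3.5.** *Let $d_C,d_S\ge1$.*

*(a) The proof of Theorem 3.3 remains valid under weak variability, for any finite or countable family of domains such that $\mathcal S$ has finitely many components.*

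*(b) There is a countable family for which all these hypotheses hold, including CSDI and the rank condition, and for which (2) has a solution.*

*(c) Weak variability fails for every finite family of atomless laws.*

Appendix C gives the proof. This proposition is not used in Appendix A.

## 4. Related Works

**Content Identification.** Studying $\hat g^{-1}\circ g$ is standard; see von Kügelgen et al. (2021) for paired data. The key observation for unpaired data is that events defined by the learned content have the same probability in every domain. We take it from Kong et al. (2022, Theorem 4.2). It is also used by Li et al. (2023) and by Shrestha and Fu (2025, Theorem 3.3).

**Orthogonal Jacobians.** Orthogonality of Jacobian columns underlies independent mechanism analysis (Gresele et al., 2021); see also Simon et al. (2026). Those works aim to recover individual coordinates. Here orthogonality serves only to recover one block once the other is known.

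**From Local to Global Identifiability.** Matthes et al. (2026) use connectedness and covering maps to pass from local to global disentanglement. Our component count addresses a related question, in which only one block of $h$ is known to decouple.

## 5. Conclusion

The CSDI identifiability theorem follows from one application of domain variability, one count of components and one matrix identity. The identity also measures exactly how style recovery fails when orthogonality is inexact.

**Limitations and Future Works.** We retain known latent dimensions and exact distribution matching. By Proposition 3.5(c), a useful guarantee for finitely many continuously distributed domains needs a different variability condition. Steps 2 and 3 of Appendix A involve no probability, so they would apply under any condition that makes $h_C$ independent of $s$.

---

# Supplementary Materials

## A. Proof of Theorem 3.3

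**Theorem 3.3 (restated).** *Under (1) and Assumption 3.2, every solution of (2) has $h_C(c,s)=\gamma(c)$ for a bijection $\gamma:\mathcal C\to\hat{\mathcal C}$. If also $G_s^\top G_c=0$ and $\operatorname{rank}G_s=d_S$ everywhere, then $h_S(c,s)=\delta(s)$ for a bijection $\delta:\mathcal S\to\hat{\mathcal S}$.*

We use *invariance of domain* (Brouwer, 1912): a continuous injection from an open subset of $\mathbb R^m$ into $\mathbb R^m$ has open image.

*Proof.*

**Step 1 (Content invariance).** The map $\hat g^{-1}$ is Borel, because $\hat g$ sends open sets to $\sigma$-compact sets. Applying it to (2a) shows that, under every $\mathbb P_n$, the law of $h_C$ is the law of $\hat c$.

Suppose $h_C(c,s)\ne h_C(c,s')$. Choose an open ball $U$ that contains the first value and whose closure misses the second. Then $\mathcal A=h_C^{-1}(U)$ contains $(c,s)$ but not $(c,s')$, so neither $\mathcal A$ nor its complement is a cylinder. In every domain these two sets have probabilities $p=\Pr[\hat c\in U]$ and $1-p$. One of these numbers is positive, contradicting Assumption 3.2. Hence $h_C(c,s)=\gamma(c)$.

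**Step 2 (Content invertibility).** Let $\mathcal S_1,\dots,\mathcal S_k$ be the connected components of $\mathcal S$. They are open, and there are at most $N$ of them. The set $\hat{\mathcal S}$ is the union of the $k$ connected sets $h_S(\mathcal C\times\mathcal S_j)$, so it cannot be partitioned into more than $k$ nonempty open sets.

Fix $a\in\hat{\mathcal C}$. Since $h$ maps $\gamma^{-1}(a)\times\mathcal S$ bijectively onto $\{a\}\times\hat{\mathcal S}$, the fiber $\gamma^{-1}(a)$ is nonempty and

$$\hat{\mathcal S}=\bigsqcup_{c\in\gamma^{-1}(a)}\ \bigsqcup_{j=1}^k h_S(\{c\}\times\mathcal S_j).$$

Each map $h_S(c,\cdot)$ is continuous and injective, so every piece is open by invariance of domain. Each point of the fiber contributes $k$ nonempty pieces, so the fiber has exactly one point. Thus $\gamma$ is bijective.

**Step 3 (Style identifiability).** Differentiating $g(c,s)=\hat g(\gamma(c),h_S(c,s))$ gives

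$$\big[\,G_c\;\;\;G_s\,\big]=\hat G_c\,\big[\,J_c\gamma\;\;\;0\,\big]+\hat G_s\,\big[\,J_ch_S\;\;\;J_sh_S\,\big]. \tag{6}$$

The right block reads $G_s=\hat G_sJ_sh_S$, so $G_s^\top\hat G_c=0$ by (2b). Multiplying (6) by $G_s^\top$ therefore gives (3). With the $d_S\times d_S$ matrix $M=G_s^\top\hat G_s$, its two blocks are

$$G_s^\top G_c=M\,J_ch_S,\qquad G_s^\top G_s=M\,J_sh_S. \tag{7}$$

By the rank condition, $G_s^\top G_s$ is invertible, and hence so is $M$. By CSDI, $MJ_ch_S=0$, so $J_ch_S=0$. Since $\mathcal C$ is open and connected, $h_S(c,s)=\delta(s)$. Finally, $(c,s)\mapsto(\gamma(c),\delta(s))$ is a bijection between nonempty products, so both factors are bijections. $\square$

**Remark A.1.** Step 3 does not use Step 2. Under the hypotheses of part (b), Steps 1 and 3 alone give both conclusions. Also, if $h$ is a $C^1$ diffeomorphism, the inverse function theorem can replace invariance of domain in Step 2.

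## B. Proof of Corollary 3.4

*Proof.* Equations (6) and (7) were derived without CSDI. The second equation in (7) shows that $M$ and $J_sh_S$ are invertible, with $M^{-1}=J_sh_S(G_s^\top G_s)^{-1}$. Substituting into the first gives (4).

If style is identified, then $J_ch_S=0$, and (7) gives CSDI. The converse is Theorem 3.3(b).

For the bound, multiply (4) by $\hat G_s$ and use $\hat G_sJ_sh_S=G_s$. This gives

$$\hat G_sJ_ch_S=\Pi G_c,\qquad \Pi=G_s(G_s^\top G_s)^{-1}G_s^\top.$$

Here $\Pi$ is the orthogonal projector onto the range of $G_s$. The angle condition says that $\|\Pi y\|_2\le\sin\xi\,\|y\|_2$ for every $y$ in the range of $G_c$. Therefore

$$\sigma_{\min}(\hat G_s)\,\|J_ch_S\|_2\le\|\Pi G_c\|_2\le\sin\xi\,\|G_c\|_2 .$$

Since $M$ is invertible, $\sigma_{\min}(\hat G_s)>0$, and (5) follows. $\square$

## C. Proof of Proposition 3.5

*Proof.* **(a)** Step 2 uses the number of domains only to know that $k$ is finite, and Step 3 does not use it. It remains to check that the set $\mathcal A$ in Step 1 is not a cylinder even up to null sets. The same then holds for its complement.

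By continuity of $h_C$ and the choice of $U$, there are open neighborhoods $V\ni c$, $W\ni s$ and $W'\ni s'$ such that $V\times W$ lies in $\mathcal A$ and $V\times W'$ misses $\mathcal A$. If $\mathcal A$ equaled $\mathcal B\times\mathcal S$ up to a null set, almost every point of $V$ would lie both inside and outside $\mathcal B$. This is impossible.

**(b)** Take $\mathcal C=\mathbb R^{d_C}$ and $\mathcal S=\mathbb R^{d_S}$, and let $g$ be the identity. Then CSDI and the rank condition hold, and the true model solves (2). Index the domains by pairs $(Q,q)$, where $Q\subset\mathcal C$ is a box with rational corners and $q\in\mathbb Q^{d_S}$. With $c$ and $\varepsilon$ independent standard Gaussian vectors, set

$$s^{(Q,q)}=q\,\mathbf 1_Q(c)+\varepsilon .$$

Suppose a Borel set $\mathcal A$ has the same probability in all domains. Let $\phi$ be the density of $\varepsilon$, and put $F_c(q)=\int\mathbf 1_{\mathcal A}(c,s)\,\phi(s-q)\,ds$. Comparing the domains $(Q,q)$ and $(Q,0)$ gives

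$$\mathbb E\big[\mathbf 1_Q(c)\,(F_c(q)-F_c(0))\big]=0 .$$

Rational boxes determine finite signed measures. So for almost every $c$ we have $F_c(q)=F_c(0)$ for all rational $q$, and by continuity for all $q$. Equivalently,

$$\int\big(\mathbf 1_{\mathcal A}(c,s)-F_c(0)\big)\,\phi(s)\,e^{q^\top s}\,ds=0\qquad\text{for all } q\in\mathbb R^{d_S}.$$

By uniqueness of the two-sided Laplace transform, $\mathbf 1_{\mathcal A}(c,s)=F_c(0)$ for almost every $s$. Thus $\mathcal A$ equals $\{c:F_c(0)=1\}\times\mathcal S$ up to a null set.

**(c)** Lyapunov's theorem (1940) states that a vector of finitely many finite atomless measures has convex range. In particular, any Borel set can be split into two parts that have equal mass under each $\mathbb P_n$.

Partition $\mathcal S$ into Borel sets $T_1,T_2$ of positive Lebesgue measure, and split each $\mathcal C\times T_i$ in this way as $\mathcal A_i\sqcup\mathcal A_i'$. Both $\mathcal A_1\cup\mathcal A_2$ and $\mathcal A_1\cup\mathcal A_2'$ have probability $1/2$ in every domain. If both were cylinders up to null sets, so would be their symmetric difference $\mathcal C\times T_2$, which it is not. Hence weak variability fails. $\square$
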